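# Non-parametric Reward Learning from Response Times with Arbitrary Decision Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a reward function from the choices and response times of annotators who follow a drift-diffusion model. Existing finite-sample guarantees require a decision threshold that is constant in time. We let the threshold be an unknown bounded continuous function, with no further regularity. For any bounded reward class and any $n$ queries, we give an estimator with mean squared error $O((D+K)/n)$, where $D$ is the local metric dimension of the class and $K$ the number of annotators, each with their own threshold. For convex classes and $K=O(D)$, this rate cannot be improved even when the thresholds are known. We also show that the constant must grow exponentially with the size of the rewards. Finally, we show that a recursion without tuning parameters recovers the threshold itself, with mean squared error $O((D+\log n)/n)$.

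## 1 INTRODUCTION

The drift-diffusion model (DDM) is the standard description of how a person chooses between two alternatives (Ratcliff, 1978). Evidence accumulates as a Brownian motion whose drift is the difference between the two rewards. The person answers when the absolute value of the evidence reaches a threshold. The model has recently been adopted in preference learning, since response times are free to record and reveal the strength of a preference.

The learning theory of the DDM assumes a constant threshold. In that case the choice probability is logistic, and the ratio of mean choice to mean response time is proportional to the reward difference. However, a person who is unsure how difficult a comparison is should in general use a threshold that varies with time (Drugowitsch et al., 2012; Fudenberg et al., 2018). Its shape depends on beliefs and costs that the learner does not observe. Both identities then fail, and the learner faces an infinite-dimensional nuisance parameter.

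It is thus natural to ask whether rewards can still be learned at the usual rate. To our knowledge this question was open even for linear rewards and smooth thresholds. We answer it positively for all bounded reward classes and without smoothness.

Our estimator rests on a property shared by all thresholds: a threshold rule is at least as accurate as every rule that is at least as fast. A candidate reward and the observed response times therefore predict an accuracy, namely the best one attainable at that speed. The prediction is exact for the true reward, and too high for a candidate that overstates the preferences. We show that this gap can be estimated at the parametric rate.

Section 2 defines the model and Section 3 discusses earlier results. Section 4 presents the reward estimator, with upper and lower bounds. Section 5 treats the recovery of the threshold. The longer proofs are in the Appendix.

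## 2 MODEL

A query $\xi$ is a pair of alternatives, and $r(\xi)$ is the difference of their rewards. The function $r$ belongs to a known class $\mathcal R$ of functions with values in $[-L,L]$. We fix arbitrary queries $\xi_1,\dots,\xi_n$, and write $\mu_i=r(\xi_i)$ and
$$\mathcal M=\{(r'(\xi_1),\dots,r'(\xi_n)) : r'\in\mathcal R\}.$$

Each query is answered by one of $K$ annotators, and the learner knows which. Each annotator has an unknown *threshold*, that is, a continuous function $a:[0,\infty)\to[0,1]$ with $a(0)>0$. The bound $1$ is a normalization: Brownian scaling reduces a bound $A$ to this case, with $L$ replaced by $LA$. A threshold may collapse to zero.

Let $P_m$ be the law of $X_t=mt+B_t$, where $B$ is a standard Brownian motion. The response time and the choice are
$$\tau=\inf\{t:|X_t|\ge a(t)\},\qquad Y=\operatorname{sgn}X_\tau .$$
Since $X_t$ has a density for $t>0$, the law of $\tau$ has no atoms and $X_\tau\neq0$ almost surely. The learner observes independent pairs $(\tau_i,Y_i)$, generated with drift $\mu_i$ and the threshold of the corresponding annotator.

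An annotator whose threshold is nearly zero answers at once and at random. The following assumption excludes this case.

**Assumption 1.** Every annotator satisfies $E_0[a(\tau)]\ge a_0$ for a known $a_0>0$.

The loss of an estimate $\hat\mu\in\mathcal M$ is $\|\hat\mu-\mu\|^2/n$, with the Euclidean norm.

**Definition 1.** Let $e^{H(\delta)}$ be the largest size of a subset of $\mathcal M$ with pairwise distances greater than $\delta/2$ that lies in a ball of radius $\delta$ centered in $\mathcal M$. The *local dimension* of $\mathcal M$ is $D=\sup_{\delta>0}\min(H(\delta),\delta^2)$.

For example, $D\le\log|\mathcal R|$ for a finite class, and $D\le d\log5$ for a class contained in a $d$-dimensional linear space. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $L$ and $a_0$ and may change between lines.

## 3 PREVIOUS WORK

Li et al. (2024) used response times in preference-based linear bandits. Sawarni et al. (2025) treated general reward classes, and showed for linear ones that response times reduce the dependence on the size of the rewards from exponential to polynomial. Echenique et al. (2025) proved an $O(d/n)$ bound for linear rewards, and Echenique et al. (2026) considered heterogeneous preferences. All of these DDM guarantees are for constant thresholds.

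The closest work on time-varying thresholds is that of Fudenberg et al. (2020). For one query repeated many times, they identify the drift and the threshold from the probability of each choice given the response time, which they estimate by spline regression. Their analysis is asymptotic. It requires a nonzero drift, a differentiable threshold and bounds on the density of the response time. We need none of these conditions, and no query has to be repeated.

Our proofs use several existing ideas. Proposition 1 is a form of a known principle: general thresholds are optimal for suitable costs of time (Fudenberg et al., 2018), and barrier rules solve stopping problems with a prescribed time distribution (Beiglböck et al., 2018). We prove the form we need by a stochastic order argument of the kind used by Klump (2022). The passage from pairwise tests to an estimator is due to Le Cam (1973) and Birgé (2006). Local entropy also determines the minimax rate of Gaussian regression over convex classes (Neykov, 2023). Our contribution to reward learning is the construction of tests that are valid for all thresholds at once.

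Finding a threshold from the law of $\tau$ is the inverse first-passage problem. The recursion of Section 5 adapts the construction of Anulova (1980); see also Ekström and Janson (2016). Zucca and Sacerdote (2009) bounded discretization errors when this law is known and the boundary is regular, and Zhang et al. (2014) computed thresholds from data. Mohri and Muñoz Medina (2015) solved a triangular system driven by an empirical distribution, and controlled the error by a Gronwall recursion, to estimate auction equilibria. Section 5 uses the same general scheme. Our system is nonlinear and its solution has no assumed smoothness, so the error estimate is different.

## 4 LEARNING ALGORITHM

### 4.1 THE SPEED-ACCURACY FRONTIER

A *rule* is a possibly randomized stopping time $\sigma$ that is at most the exit time of $X$ from $(-1,1)$. The martingales $X_t^2-t$ and $e^{t/2}\cos X_t$ give
$$E_0\sigma\le1,\qquad P_0(\sigma>t)\le2e^{-t/2}. \tag{1}$$
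Define the *accuracy* and the *survival function* of a rule by
$$\alpha_\sigma(m)=E_0\big[\sinh(m|X_\sigma|)e^{-m^2\sigma/2}\big],\qquad S_\sigma(m,t)=E_0\big[\cosh(mX_t)e^{-m^2t/2};\,\sigma>t\big].$$
For a threshold rule $\tau$, Girsanov's theorem and symmetry give $\alpha_\tau(m)=E_mY$ and $S_\tau(m,t)=P_m(\tau>t)$.

A *prior* is a probability measure $G$ on $[0,L]$. We write $\alpha_\sigma(G)$ and $S_\sigma(G,t)$ for the averages over $m\sim G$. Let $P_G$ be the law of $X$ when the drift is $\pm m$, with $m\sim G$ and a fair sign. Put
$$h(t,x)=\int\cosh(mx)e^{-m^2t/2}dG(m),\qquad g(t,x)=\int\sinh(m|x|)e^{-m^2t/2}dG(m).$$
The density process of $P_G$ with respect to $P_0$ is $h(t,X_t)$. Hence
$$S_\sigma(G,t)=P_G(\sigma>t),\qquad \alpha_\sigma(G)=E_G\big[(g/h)(\sigma,X_\sigma)\big],\qquad 0\le g/h\le1. \tag{2}$$

**Definition 2.** For a nonincreasing right-continuous $S:[0,\infty)\to[0,1]$, the *frontier* is
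$$V(G,S)=\sup\{\alpha_\sigma(G): S_\sigma(G,t)\le S(t)\text{ for all }t\}.$$

Every threshold rule lies on the frontier, whatever the prior.

**Proposition 1.** For every threshold rule $\tau$ and every prior $G$, we have $V(G,S_\tau(G,\cdot))=\alpha_\tau(G)$.

The proof is in Appendix A. It also shows how to compute $V(G,S)$ for a step function $S$. One propagates the law of $|X|$ with absorption at $1$, and at each jump time $t$ removes mass from the top until at most $S(t)$ remains.

Next, a stronger preference makes a threshold rule both faster and more accurate.

**Lemma 1.** Let $\tau$ be a threshold rule satisfying Assumption 1, and let $\gamma=a_0e^{-L-L^2/2}$. Then $S_\tau(m,t)$ is nonincreasing in $|m|$. Moreover, $\alpha_\tau$ is odd and $\gamma\le\alpha_\tau'\le1+L$ on $[-L,L]$.

*Proof.* The event $\{\tau>t\}$ is a symmetric convex set of paths. By Anderson's (1955) inequality, the centered Gaussian measure of such a set does not increase as it is translated along a ray. This proves the first claim.

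Since $E_0[\cosh(ma(\tau))e^{-m^2\tau/2}]=1$, we have $1-\alpha_\tau(m)=E_0e^{-ma(\tau)-m^2\tau/2}$. Thus
$$\alpha_\tau'(m)=E_0\big[(a(\tau)+m\tau)e^{-ma(\tau)-m^2\tau/2}\big].$$
For $m\in[0,L]$ this is at most $1+L$ and at least $e^{-L}E_0[a(\tau)e^{-L^2\tau/2}]$. Now $E_0[a(\tau)\tau]\le E_0\tau=E_0[a(\tau)^2]\le E_0[a(\tau)]$. Jensen's inequality under the weight $a(\tau)/E_0[a(\tau)]$ gives the lower bound. ∎

The next two lemmas show that the frontier is stable in each argument. Given $S$ as in Definition 2, let
$$J_j=\{t:2^{-j-1}<S(t)\le2^{-j}\},\qquad \|f\|_S=\sum_{j\ge0}\sup_{J_j}|f|,$$
where empty blocks are omitted. Each nonempty $J_j$ is an interval containing its left endpoint $t_j$.

**Lemma 2.** Let $S,S'$ be as in Definition 2, with $S'=0$ wherever $S=0$. Then $|V(G,S')-V(G,S)|\le2\|S'-S\|_S$.

*Proof.* Let $d_j=\sup_{J_j}|S'-S|$. Modify a rule $\sigma$ by forcing it to stop at each time $t_j$, independently, with probability $\pi_j$. On $J_j$, its survival function is multiplied by at most $1-\pi_j$. By (2), its accuracy falls by at most $\sum_j\pi_jS_\sigma(G,t_j)$.

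If $S_\sigma(G,\cdot)\le S$, take $\pi_j=\min(1,2^{j+1}d_j)$. Then $(1-\pi_j)S\le(S-d_j)_+\le S'$ on $J_j$, and $\pi_jS(t_j)\le2d_j$.

If $S_\sigma(G,\cdot)\le S'$, take $\pi_j=d_j/(d_j+2^{-j-1})$. Then $(1-\pi_j)S'\le(1-\pi_j)(S+d_j)\le S$ on $J_j$, and $\pi_jS'(t_j)\le\pi_j(2^{-j}+d_j)\le2d_j$. ∎

Let $W_1$ and $W_2$ denote the Wasserstein distances.

**Lemma 3.** Let $p=1/(2+2L^2)$. For every rule $\sigma$, prior $G$ and $|m|\le L$,
$$S_\sigma(m,t)+|\partial_mS_\sigma(m,t)|\le C\,S_\sigma(G,t)^p. \tag{3}$$
Moreover, $|V(G,S)-V(G',S)|\le C\,W_1(G,G')$ for all priors $G,G'$ and all $S$.

*Proof.* Write $s=P_0(\sigma>t)$. Since $|X_t|\le1$ on $\{\sigma>t\}$, the left side of (3) is at most $e^L(2+Lt)s$, which is at most $C\sqrt s$ by (1). Also by (1),
$$S_\sigma(G,t)\ge e^{-L^2t/2}s\ge2^{-L^2}s^{1+L^2}.$$
This proves (3).

Let $\sigma$ be feasible for $(G,S)$. Put $S_1=S_\sigma(G',\cdot)$, $S_2=S_\sigma(G,\cdot)$ and $\Delta=W_1(G,G')$. By (3), $|S_2-S_1|\le C\Delta S_1^p$, so $\|S_2-S_1\|_{S_1}\le C\Delta$. Furthermore, $|\alpha_\sigma'|\le e^L(1+L)$ by (1). Lemma 2 now gives
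$$V(G',S)\ge V(G',S_2)\ge V(G',S_1)-C\Delta\ge\alpha_\sigma(G')-C\Delta\ge\alpha_\sigma(G)-C\Delta .$$
Take the supremum over $\sigma$, then exchange $G$ and $G'$. ∎

### 4.2 COMPARING TWO REWARDS

Fix a candidate $u\in[-L,L]^n$ and weights $w\in[0,2L]^n$. Let $I_k$ be the set of trials of annotator $k$, and let $\omega_k=\sum_{i\in I_k}w_i$. We omit annotators with $\omega_k=0$. Define
$$G_k^u=\frac1{\omega_k}\sum_{i\in I_k}w_i\delta_{|u_i|},\qquad \hat S_k(t)=\frac1{\omega_k}\sum_{i\in I_k}w_i\mathbf 1_{\tau_i>t},\qquad S_k=E\hat S_k .$$
Thus $S_k$ is the survival function of the $k$th annotator's rule under the prior $G_k^\mu$. Our statistic is the accuracy predicted by $u$ minus the observed agreement with $u$:
$$\hat\Gamma(u,w)=\sum_k\omega_kV(G_k^u,\hat S_k)-\sum_iw_i\operatorname{sgn}(u_i)Y_i .$$
Its fluctuations are controlled by the following lemma, proved in Appendix B.

**Lemma 4.** Let $Z=\sum_k\omega_k\|\hat S_k-S_k\|_{S_k}$. For all $z>0$,
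$$P\big(Z>C\sqrt K\|w\|+z\big)\le\exp\big(-c\min(z^2/\|w\|^2,\,z)\big).$$

We compare two distinct candidates as follows. Name them $u$ and $v$ so that the weights
$$w_i=|u_i-v_i|\,\mathbf 1_{|u_i|\ge|v_i|}$$
satisfy $\|w\|^2\ge\|u-v\|^2/2$. At least one of the two orders has this property, and we fix one. We say that $v$ *beats* $u$ if $\hat\Gamma(u,w)>\gamma\|w\|^2/2$. Otherwise $u$ beats $v$.

**Proposition 2.** There are $\eta,c,C>0$, depending only on $L$ and $a_0$, with the following property. If $\|u-v\|^2\ge CK$ and one of the two candidates is within $\eta\|u-v\|$ of $\mu$, then that candidate is beaten with probability at most $3e^{-c\|u-v\|^2}$.

*Proof.* Let $\alpha_i$ be the accuracy function of the annotator of trial $i$, and let $s_i=\operatorname{sgn}u_i$. Define
$$\Gamma=\sum_k\omega_kV(G_k^u,S_k)-\sum_iw_is_i\alpha_i(\mu_i).$$

We first bound $\Gamma$ from above. By Proposition 1, $\sum_k\omega_kV(G_k^\mu,S_k)=\sum_iw_i\alpha_i(|\mu_i|)$. If $\mu_i$ has sign $s_i$, then $\alpha_i(|\mu_i|)=s_i\alpha_i(\mu_i)$. Otherwise $|\mu_i|\le|\mu_i-u_i|$. Lemmas 1 and 3 therefore give
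$$\Gamma\le C\sum_iw_i|\mu_i-u_i|\le C\|w\|\,\|\mu-u\|. \tag{4}$$

For a lower bound, let $m_i=\max(|u_i|,|\mu_i|)$. By Lemma 1, the rule of annotator $k$ is feasible for $(G_k^m,S_k)$. Hence
$$\sum_k\omega_kV(G_k^m,S_k)\ge\sum_iw_i\alpha_i(m_i)\ge\sum_iw_is_i\alpha_i(u_i).$$
When $w_i>0$ we have $|u_i|\ge|v_i|$, so $0\le m_i-|u_i|\le|\mu_i-v_i|$ and $s_i(u_i-v_i)=w_i$. Using Lemmas 1 and 3 again,
$$\Gamma\ge\sum_iw_is_i\big(\alpha_i(u_i)-\alpha_i(v_i)\big)-C\sum_iw_i|\mu_i-v_i|\ge\gamma\|w\|^2-C\|w\|\,\|\mu-v\|. \tag{5}$$

For small $\eta$, (4) gives $\Gamma\le\gamma\|w\|^2/8$ when $\mu$ is close to $u$, and (5) gives $\Gamma\ge7\gamma\|w\|^2/8$ when $\mu$ is close to $v$. By Lemma 2, almost surely,
$$|\hat\Gamma-\Gamma|\le2Z+\Big|\sum_iw_is_i(Y_i-EY_i)\Big|.$$
If $\|u-v\|^2/K$ is large enough, Lemma 4 shows that $Z\le\gamma\|w\|^2/16$ except with probability $e^{-c\|w\|^2}$. By Hoeffding's inequality, the last term is at most $\gamma\|w\|^2/8$ except with probability $2e^{-c\|w\|^2}$. Outside these events the closer candidate wins. ∎

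### 4.3 LEARNING GUARANTEES

**Algorithm 1** (reward estimation).

1. Set $\epsilon^2=D+K$. Choose a maximal set $\mathcal N\subset\mathcal M$ with pairwise distances greater than $\epsilon$.
2. Compare all pairs in $\mathcal N$. Let $\rho(u)$ be the largest distance from $u$ to a candidate that beats it, or $0$ if there is none.
3. Return a minimizer $\hat\mu$ of $\rho$.

We now state our main result.

**Theorem 1.** For every reward class, all queries, and all thresholds satisfying Assumption 1, Algorithm 1 satisfies
$$\frac1nE\|\hat\mu-\mu\|^2\le C\,\frac{D+K}{n}.$$
Conversely, suppose that $\mathcal M$ is convex and $D\ge3$. Then, for any fixed and known thresholds, every estimator has expected loss at least $D/(80n)$ for some $\mu\in\mathcal M$.

*Proof.* Choose $u^*\in\mathcal N$ with $\|u^*-\mu\|\le\epsilon$. If $\hat\mu\ne u^*$, one of the two beats the other. Therefore
$$\|\hat\mu-u^*\|\le\max(\rho(\hat\mu),\rho(u^*))=\rho(u^*).$$

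For $\delta\ge\epsilon$ we have $\delta^2>D$, and hence $H(\delta)\le D\le\epsilon^2$. So the part of $\mathcal M$ in a ball of radius $\delta$ is covered by $e^{\epsilon^2}$ balls of radius $\delta/2$, all centers being in $\mathcal M$. Iterating down to radius $\epsilon/2$ shows that at most $e^{(l+2)\epsilon^2}$ points of $\mathcal N$ lie within $2^{l+1}\epsilon$ of $u^*$.

For $j$ larger than a constant, Proposition 2 applies to $u^*$ and every point at distance more than $2^j\epsilon$ from it. Since $\epsilon\ge1$,
$$P\big(\rho(u^*)>2^j\epsilon\big)\le3\sum_{l\ge j}e^{(l+2-c4^l)\epsilon^2}\le Ce^{-c4^j/2}.$$
Thus $E\rho(u^*)^2\le C\epsilon^2$, which proves the upper bound.

For the converse, take a packing from Definition 1 with $\min(H(\delta),\delta^2)\ge0.9D$. By convexity we may shrink it toward the center of its ball until $\delta^2=0.9D$. It then has at least $e^{\delta^2}$ points.

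The data are functions of the stopped paths. By Girsanov's theorem, the Kullback–Leibler divergence between their laws under $\mu$ and $\mu'$ is at most $\frac12\sum_i(\mu_i-\mu_i')^2E_{\mu_i}\tau_i$. Since $E_m\tau\le E_0\tau\le1$, each point of the packing has divergence at most $\delta^2/2$ from the center. By Fano's inequality, any attempt to identify the point errs with probability at least $\frac12-\frac{\log2}{2.7}>0.24$. The worst-case expected squared error is therefore at least $0.24(\delta/4)^2\ge D/80$. ∎

In particular, $d$-dimensional linear rewards are learned from one annotator at rate $d/n$, with no logarithmic factor and no condition on the design.

Ignorance of the threshold does have a cost in the constant. The polynomial dependence on $L$ available for constant thresholds cannot be retained.

**Proposition 3.** Let $K=1$, $L>2$ and $n\le\frac12e^{2(L-2)}$. Consider the instance $r\equiv L$, $a\equiv1$ and the instance $r\equiv L-1$, $a(t)=(1-t)_+$. Every estimator has expected loss at least $1/16$ on one of them.

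*Proof.* Drive both instances by the same Brownian motion. With probability $1-e^{-2(L-2)}$, the process $B_t+(L-2)t$ never reaches $-1$. In that case both trials end with $Y=1$ when $B_t+Lt$ first reaches $1$, which happens before time $1$. The two samples are thus within total variation $1/2$, and any test between them errs with probability at least $1/4$ on one instance. When the test that picks the instance nearer to $\hat\mu$ errs, the loss is at least $1/4$. ∎

## 5 CONVERGENCE OF EMPIRICAL THRESHOLDS

Predicting choice probabilities and response times requires the threshold as well as the reward. We now show that it too can be learned at nearly the parametric rate.

Consider one annotator and i.i.d. queries, and let $G$ be the law of $|r(\xi)|$. By symmetry, the response times are i.i.d. with the law of $\tau$ under $P_G$. The following recursion takes as input these times and an estimate $\hat G$ of $G$.

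**Algorithm 2** (threshold estimation).

1. Start with a mass $n+1$ at $0$, and transport it by the transition kernel of $|X|$ under $P_{\hat G}$.
2. At each observed time $\tau_i$, remove the highest unit of mass.
3. For every $t$, let $\hat a(t)$ be the mean position of the highest unit of mass just before time $t$.

**Theorem 2.** Let $a$ be any threshold, let $G$ and $\hat G$ be priors, and let $T>0$. If $\tau_1,\dots,\tau_n,\tau$ are independent response times under $P_G$, then
$$E\big[(\hat a(\tau)-a(\tau))^2\,\mathbf 1_{\tau\le T}\big]\le C\Big(\frac{\log(n+2)}{n}+W_1(G,\hat G)^2\Big),$$
where $C$ depends only on $L$ and $T$.

The proof is in Appendix C. The bound does not involve the modulus of continuity of $a$. It also holds when all drifts are zero, in which case the choices carry no information about $a$.

**Corollary 1.** Suppose that Assumption 1 holds and that the local dimension is at most $D$ for every $n$ queries. From $2n$ trials one can compute $\hat a$ with
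$$E\big[(\hat a(\tau)-a(\tau))^2\,\mathbf 1_{\tau\le T}\big]\le C\,\frac{D+\log(n+2)}{n},$$
where $C$ depends only on $L$, $a_0$ and $T$.

*Proof.* Run Algorithm 1 on the first $n$ trials, and let $\hat G$ be the empirical law of the $|\hat\mu_i|$. Let $G_n$ be that of the $|\mu_i|$. Then $W_1(\hat G,G_n)^2\le\|\hat\mu-\mu\|^2/n$. Writing $W_1$ as the $L^1$ distance between distribution functions gives $EW_1(G_n,G)^2\le L^2/(4n)$. Apply Theorem 1, and then Theorem 2 to the remaining trials. ∎

## 6 CONCLUSION

We showed that an unknown time-varying threshold does not change the minimax rate of reward learning in the DDM over convex classes. In our upper bound, an entire threshold function costs no more than one scalar parameter. We also showed that the threshold can be recovered within a logarithmic factor of the parametric rate, without smoothness.

Some questions remain. Algorithm 1 searches a net of the reward class, and we do not have a polynomial-time version for linear rewards. We have not shown that the term $K$ in Theorem 1 or the logarithm in Theorem 2 is necessary. Our model also excludes non-decision time and random starting points.

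## A PROOF OF PROPOSITION 1

Under $P_G$, the process $X$ is a diffusion with unit volatility and drift $\beta=\partial_x\log h$. This drift is odd in $x$. It is the posterior mean of $\pm m$, and $\partial_x\beta$ is the posterior variance. Hence
$$|\beta|\le L,\qquad0\le\partial_x\beta\le L^2. \tag{6}$$
The process $|X|$ is continuous and strong Markov. Coupling two copies from the time they meet shows that its transitions are stochastically increasing in the starting point.

We approximate threshold rules by rules that stop on a grid.

**Lemma 5.** Suppose $a>0$ on $[0,T]$. Let $\eta_J$ be $J^{-1/3}$ plus the modulus of continuity of $a$ on $[0,T]$ at scale $T/J$. Let $\tau^J$ be the first time $t\in\{T/J,2T/J,\dots,T\}$ with $|X_t|\ge a(t)-\eta_J$, or $\infty$ if there is none. Almost surely, as $J\to\infty$:

- if $\tau>T$, then eventually $\tau^J=\infty$;
- if $\tau\le T$, then eventually $\tau^J\le\tau$, and $\tau^J\to\tau$.

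*Proof.* On any compact subinterval of $[0,\tau)$, the function $a-|X|$ is bounded away from zero, while $\eta_J\to0$. So $\tau^J$ eventually lies beyond that interval. Paths are Hölder continuous of order $2/5$. If $\tau\le T$, the stopping condition therefore eventually holds at the last grid time not exceeding $\tau$. ∎

*Proof of Proposition 1.* The rule $\tau$ is feasible, so it suffices to show that $\alpha_\sigma(G)\le\alpha_\tau(G)$ whenever $S_\sigma(G,\cdot)\le S_\tau(G,\cdot)$. We claim that, for all $T,x>0$,
$$P_G(\sigma>T,|X_T|\le x)\le P_G(\tau>T,|X_T|\le x). \tag{7}$$
If $a$ vanishes somewhere in $[0,T]$, both sides are zero. Otherwise, Lemma 5 and the continuity of $S_\tau(G,\cdot)$ give
$$\varepsilon_J:=\sup_{t\le T}|P_G(\tau^J>t)-P_G(\tau>t)|\to0 .$$
We prove by induction on the grid times $t$ that, for all $x\ge0$,
$$P_G(\sigma>t,|X_t|\le x)\le P_G(\tau^J>t,|X_t|\le x)+\varepsilon_J. \tag{8}$$
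This is clear at $t=0$. Suppose it holds at the grid time $s$ preceding $t$. The function $y\mapsto P_G(|X_t|\le x\mid|X_s|=y)$ is nonincreasing with values in $[0,1]$. Integrating (8) over its level sets gives
$$P_G(\sigma>t,|X_t|\le x)\le P_G(\tau^J>s,|X_t|\le x)+\varepsilon_J .$$
For $x<a(t)-\eta_J$ this is (8). For larger $x$, the right side of (8) equals $P_G(\tau^J>t)+\varepsilon_J$, which is at least $P_G(\sigma>t)$. This completes the induction. Letting $J\to\infty$ proves (7).

Let $k(t)=\int me^{-m^2t/2}dG(m)$, and let $\ell^y$ be the local time of $X$ at $y$. The function $g$ solves the backward heat equation away from $x=0$, where $\partial_xg$ jumps by $2k(t)$. The Itô–Tanaka and occupation formulas give
$$\alpha_\sigma(G)=E_0\int_0^\sigma k\,d\ell^0=\lim_{x\downarrow0}\frac1{2x}\int_0^\infty k(t)\,P_0(\sigma>t,|X_t|\le x)\,dt. \tag{9}$$
The limit is justified because $k$ is bounded and decreases to $0$, and $E_0\ell^y_{\sigma\wedge t}=E_0|X_{\sigma\wedge t}-y|-|y|$ is 2-Lipschitz in $y$.

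For $|y|\le x$ we have $h(t,0)\le h(t,y)\le\cosh(Lx)h(t,0)$. So (7) also holds under $P_0$, with a factor $\cosh(Lx)$ on the right. Inserting this in (9) proves the proposition. ∎

For a step function $S$, apply the same induction over the jump times, with $\varepsilon_J=0$ and the kernel absorbed at $1$. It shows that the recursion described after Proposition 1 attains $V(G,S)$.

## B CONCENTRATION OF THE RESPONSE TIMES

*Proof of Lemma 4.* Fix an annotator $k$, and let $J_j$ and $t_j$ be the blocks of $S_k$ and their left endpoints. By (3) and the absence of atoms,
$$P(\tau_i\ge t_j)\le C2^{-pj}\qquad(i\in I_k). \tag{10}$$
Let $\varsigma_i$ be independent random signs. Symmetrize, then apply Doob's $L^2$ inequality conditionally on the $\tau_i$, with the terms sorted by decreasing $\tau_i$. This gives
$$\omega_kE\sup_{J_j}|\hat S_k-S_k|\le2E\sup_{t\ge t_j}\Big|\sum_{i\in I_k}\varsigma_iw_i\mathbf 1_{\tau_i>t}\Big|\le C2^{-pj/2}\Big(\sum_{i\in I_k}w_i^2\Big)^{1/2}.$$
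Summing over $j$ and $k$ yields $EZ\le C\sqrt K\|w\|$.

Let $j_i$ be the index of the block containing $\tau_i$. Replacing $\tau_i$ by a value in block $j_i'$ changes $\hat S_k$ on at most $1+j_i+j_i'$ blocks. It therefore changes $Z$ by at most $w_i(1+j_i+j_i')$. The $i$th increment $\Delta_i$ of the Doob martingale of $Z$ thus satisfies $|\Delta_i|\le w_i(1+j_i+Ej_i)$.

By (10), the $j_i$ have uniformly geometric tails. Since $\Delta_i$ is conditionally centered and $w_i\le2L$,
$$E[e^{\lambda\Delta_i}\mid\tau_1,\dots,\tau_{i-1}]\le e^{C\lambda^2w_i^2}\qquad(0\le\lambda\le c).$$
Chernoff's bound completes the proof. ∎

## C PROOF OF THEOREM 2

In this appendix, constants depend only on $L$ and $T$, and $N=n+1$.

We track the Wasserstein distance between the measure maintained by Algorithm 2 and the law of the trials that have not yet stopped. Removing mass in whole units at random times increases this distance. We pay for the increase with a potential that grows at rate $O(\log N)$.

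For a measure $\nu$ on $[0,\infty)$ of mass $M$, let $q:(0,M)\to[0,\infty)$ be its quantile function. Define
$$\Omega(u)=\int_0^u\min(1,\sqrt v)\,dv,\qquad \Phi(\nu)=\int_0^M\Omega(M-y)\,q'(y)^2\,dy .$$
This is a truncated variant of the functional $J_2$ of Bobkov and Ledoux (2019). Each measure below is of one of two kinds. It is either a multiple of $\delta_0$, with $\Phi=0$, or the restriction to an interval $[0,b)$, $b\le\infty$, of a smooth positive even density with Gaussian tails.

### C.1 TRANSPORT

**Lemma 6.** Let $\nu$ have mass $M\le N$. Let $\nu'$ be its transport over a time interval of length $\Delta$ by the kernel of $|X|$, under any prior. Then
$$\Phi(\nu')\le e^{2L^2\Delta}\big(\Phi(\nu)+\Delta(1+\log N)\big).$$

*Proof.* The transported density divided by $h$ is a Gaussian convolution, so the density is smooth, positive and even. Let $f=q'$. The Fokker–Planck equation gives
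$$\partial_tq=\beta(t,q)+\frac{f'}{2f^2},\qquad f'(0)=0 .$$
Let $\theta(y)=(\sqrt{\Omega(M-y)}-\varepsilon)_+$, which vanishes near $M$. Integrating by parts and using (6),
$$\frac d{dt}\int\theta^2f^2=2\int\theta^2f^2\,\partial_x\beta-\int\Big(2\theta'\,\frac{\theta f'}f+\Big(\frac{\theta f'}f\Big)^2\Big)\le2L^2\int\theta^2f^2+\int\theta'^2 .$$
Since $\Omega(u)\ge\frac23u\,\Omega'(u)$,
$$\int\theta'^2\le\int_0^N\frac{\Omega'^2}{4\Omega}\le\frac38\int_0^N\frac{\Omega'(u)}u\,du\le1+\log N .$$
As time decreases to the start of the interval, $f$ converges to its initial value uniformly on the support of $\theta$. Apply Gronwall's inequality and let $\varepsilon\downarrow0$. ∎

### C.2 REMOVAL

Let $\kappa\le N$ be a random integer and $\hat\nu$ a random measure of mass $\kappa$, taking finitely many values. Let $\pi$ be a deterministic probability measure. Define
$$\Lambda=E\big[\kappa\,W_2(\hat\nu/\kappa,\pi)^2+70\,\Phi(\hat\nu)\big]+\Phi\big((E\kappa)\,\pi\big),$$
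where the bracket is zero if $\kappa=0$.

**Lemma 7.** Suppose that $\Lambda<\infty$ and that $\pi$ has a smooth positive density on $[0,\infty)$. Given $(\kappa,\hat\nu)$, draw $\kappa$ points independently from $\pi$. Fix $b>0$ and delete the points in $[b,\infty)$, in decreasing order. With each point, remove the highest unit of mass of $\hat\nu$, and charge the squared distance between its mean and the point. Finally, condition $\pi$ on $[0,b)$. Then the new value of $\Lambda$ plus the expected total charge is at most the old value.

*Proof.* Let $Q$ and $q$ be the quantile functions of $\pi$ and $\hat\nu$. Write the points as $Q(e^{-E_i})$ with $E_i$ standard exponential, and delete point $i$ at the artificial time $s=E_i$. Stop when $e^{-s}=\pi([0,b))$.

The number $\kappa_s$ of remaining points jumps from $k$ to $k-1$ at rate $k$, and $M_s:=E\kappa_s=e^{-s}E\kappa$. The remaining points have quantile function $Q_s(z)=Q(ze^{-s})$, which satisfies $\partial_sQ_s(z)=-zQ_s'(z)$. For $s>0$, $Q_s$ is smooth on $[0,1]$. Put
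$$e(s,k)=\int_0^k\big(q(y)-Q_s(y/k)\big)^2dy,\qquad \chi(s,k)=\int_{k-1}^k\big(q(y)-Q_s(1)\big)^2dy .$$
Then $e$ is the Wasserstein term of $\Lambda$, and $\chi$ bounds the charge at a jump from $k$. In state $k\ge1$, the sum of $e$ and the accumulated values of $\chi$ has drift
$$A=\partial_se(s,k)+k\big[e(s,k-1)+\chi(s,k)-e(s,k)\big].$$

Expand the squares. The terms in $q^2$ cancel. So do the terms in $Q_s^2$, because $\partial_s\int_0^1Q_s^2=\int_0^1Q_s^2-Q_s(1)^2$. For the cross terms we use
$$Q_s\big(\min(\tfrac y{k-1},1)\big)-Q_s\big(\tfrac yk\big)=\int_0^1Q_s'(z)\,\mathbf 1_{(k-1)z<y<kz}\,dz,$$
where the minimum is $1$ if $k=1$. This gives the exact expression
$$A=2k\int_0^1Q_s'(z)\int_{kz-z}^{kz}\big(q(kz)-q(y)\big)\,dy\,dz. \tag{11}$$

Let $\varphi(u)=q'(k-u)\mathbf 1_{u<k}$ and $R(u)=\int_u^{u+1}\varphi$. The inner integral in (11) is at most $R(k(1-z))$. By the inequality of arithmetic and geometric means,
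$$A\le\int_0^1\Omega'\big(k(1-z)\big)Q_s'(z)^2dz+k\int_0^k\frac{R(u)^2}{\Omega'(u)}\,du. \tag{12}$$

For $u\le1$, apply Hardy's inequality $\int_0^\infty u^{-1/2}(\int_u^\infty\psi)^2du\le16\int_0^\infty u^{3/2}\psi^2du$ to $\psi=\varphi\mathbf 1_{[0,2]}$. For $u\ge1$, use $R(u)^2\le\int_u^{u+1}\varphi^2$. Together these give
$$\int_0^k\frac{R^2}{\Omega'}\le(16\cdot2^{3/2}+1)\int_0^k\min(u,1)^{3/2}\varphi(u)^2du .$$
Let $\Phi_k$ be the potential of the lowest $k$ units of $\hat\nu$. Then
$$\Phi_k-\Phi_{k-1}=\int_0^k\big(\Omega(u)-\Omega((u-1)_+)\big)\varphi(u)^2du\ge\frac23\int_0^k\min(u,1)^{3/2}\varphi(u)^2du .$$
The second term of (12) is therefore at most $70k(\Phi_k-\Phi_{k-1})$. It is offset by the drift of $70\,\Phi_{\kappa_s}$.

Since $\Omega'$ is concave, the expectation of the first term of (12) is at most
$$\int_0^1\Omega'\big(M_s(1-z)\big)Q_s'(z)^2dz .$$
This is exactly minus the derivative in $s$ of the potential of the lowest $M_s$ units of $(E\kappa)\pi$, which is the last term of $\Lambda$.

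By Dynkin's formula, $\Lambda$ plus the expected accumulated $\chi$ is nonincreasing for $s>0$. It is continuous at $s=0$, by monotone and dominated convergence. ∎

### C.3 CONCLUSION OF THE PROOF

We may assume $a>0$ on $[0,T]$. Otherwise, let the horizon increase to the first zero of $a$ and use monotone convergence.

Run the recursion of Algorithm 2 with initial mass $N$ on all $N$ times $\tau_1,\dots,\tau_n,\tau_N=\tau$. Let $\hat a_i$ be the mean of the unit removed at time $\tau_i$. The recursion uses only earlier times, so $\hat a_N=\hat a(\tau)$. By exchangeability, it suffices to prove
$$E\sum_{i=1}^N(\hat a_i-a(\tau_i))^2\,\mathbf 1_{\tau_i\le T}\le C\big(1+\log N+N\,W_1(G,\hat G)^2\big). \tag{13}$$

We first prove (13) for the grid rule $\tau^J$ of Lemma 5, with $J$ large. In this version $a(\tau_i)$ is replaced by the value of $|X|$ at stopping, and simultaneous stops are processed in decreasing order of that value.

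Given which trials have stopped and when, the values of $|X|$ for the $\kappa$ remaining trials are i.i.d., with a deterministic law $\pi$. Define $\Lambda$ using this law and the measure $\hat\nu$ of the algorithm. Initially $\Lambda=0$. Lemma 7 applies at each grid time.

Between grid times, let $X$ and $\hat X$ be diffusions with the drifts $\beta$ and $\hat\beta$ associated with $G$ and $\hat G$. Start them from an optimal coupling of $\pi$ and $\hat\nu/\kappa$, and drive them by the same Brownian motion. By (6),
$$\frac d{dt}E(\hat X_t-X_t)^2\le(2L^2+1)E(\hat X_t-X_t)^2+E\big[(\hat\beta-\beta)^2(t,X_t)\big].$$
For $t\le T$ we have $h\ge e^{-L^2T/2}$. The integrands defining $h$ and $\partial_xh$ are $Ce^{(L+1)|x|}$-Lipschitz in $m$. Since $|\hat\beta|\le L$, it follows that
$$|\hat\beta-\beta|(t,x)\le Ce^{(L+1)|x|}\,W_1(G,\hat G).$$
The process $X$ starts in $[0,1]$ and has bounded drift, so $E[(\hat\beta-\beta)^2(t,X_t)]\le CW_1(G,\hat G)^2$. Taking absolute values does not increase the distance between $X$ and $\hat X$.

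Combining this with Lemma 6, a transport step of length $\Delta=T/J$ raises $\Lambda$ to at most
$$e^{(2L^2+1)\Delta}\Big(\Lambda+C\Delta\big(1+\log N+N\,W_1(G,\hat G)^2\big)\Big).$$
By Lemma 7, the sum of $\Lambda$ and the expected accumulated charge satisfies the same recursion over a full grid step. Iterating $J$ times and using $\Lambda\ge0$ proves (13) for $\tau^J$, with a constant independent of $J$.

Finally, let $J\to\infty$. The times $\tau_i$ are almost surely distinct. By Lemma 5, the grid rule eventually stops the same trials by time $T$, in the same order. Its stopping times and positions converge to $\tau_i$ and $a(\tau_i)$.

The outputs of the recursion are continuous in the ordered times. Indeed, transport is $W_2$-continuous in the initial measure and in both time endpoints, and removal merely restricts the quantile function. Fatou's lemma now gives (13). ∎
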